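# False Discoveries in Multi-environment Invariance Learning with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning is used to report which variables drive an outcome. However, the guarantees for environment invariant linear least squares without a sparsity penalty, and for its imputation-adjusted version, only place the selected set between the true support and the set of all non-spurious variables. In this work, we determine what happens to the variables in between. We derive the limit law of the selected set and show that its false discovery rate stays positive at a fixed regularization parameter, however many labels are collected. We bound the limiting selection error from both sides and give a necessary and sufficient condition for some tuning rule to be selection consistent. The error decays exponentially in the number of environments, because the sampling noise in the invariance penalty acts as a self-calibrated $\ell_0$ penalty. We also prove a non-asymptotic counterpart: with $p$ covariates and order $\log p$ environments, the unmodified estimator recovers the support exactly, even with far fewer labels than covariates. This number of environments cannot be reduced in order, and it can be reached by splitting the available environments.

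## 1 Introduction

Data collected in several environments make it possible to separate stable relationships from spurious ones. Peters et al. (2016) use this principle for causal discovery, and Arjovsky et al. (2019) use it for out-of-distribution prediction. For linear models, Fan et al. (2024) propose environment invariant linear least squares (EILLS), which charges each selected variable for its correlation with the residual in every environment. Jia and Bradic (2026) extend EILLS to missing outcomes. Their imputation-adjusted environment invariant (IAEI) estimator corrects imputed labels in the manner of Robins et al. (1994) and Angelopoulos et al. (2023).

Both papers prove that the estimator keeps the important variables and removes the spurious ones. This leaves out the null variables, which have coefficient zero and are uncorrelated with the noise. They are often the majority of the covariates. Jia and Bradic nevertheless evaluate IAEI by its false discovery rate (FDR). They describe the simulated FDR as converging to zero, and they find it smaller under an enhanced penalty with quadratic moments. We ask when these estimators exclude the null variables, and what makes them do so.

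Earlier results on exact recovery add a device for this purpose. Fan and Liao (2014) add a concave penalty to a related moment criterion, on the grounds that exogenous variables could otherwise remain. Fan et al. (2024, Theorem 4.5) add an $\ell_0$ penalty whose level must lie between the noise and the smallest signal. A cardinality penalty is also used in arXiv:2612.41655, and Feng et al. (2026) obtain exact recovery under a constraint set to the true sparsity. Wu et al. (2025) prove posterior consistency when the invariant set is unique, which rules out irrelevant independent covariates.

In this work, we study the objective with no such addition. Each estimated moment in the penalty is unbiased, but its square is not, so a variable must pay for its own sampling noise to enter the model. For an independent null variable, the result is a Student test across environments. Its degrees of freedom depend on the number of environments and moments, and do not grow with the sample size. We show how this extends to correlated designs. There, increasing the regularization parameter removes all false discoveries only if the regression of each null variable on the important variables is itself invariant. Increasing the number of environments works without this restriction.

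Several ideas have precedents in other settings. Ibragimov and Müller (2010) base inference on Student statistics across groups, and Han and Phillips (2006) study the noise term in a criterion with many moments. The persistent overfitting in our Theorem 1 resembles that of AIC (Shibata, 1976). The condition in Theorem 3 plays the role of the irrepresentable condition for the lasso (Zhao and Yu, 2006).

Section 2 introduces the setup, and Section 3 reviews IAEI. Section 4 defines the limiting selection problem and the splitting procedure. Section 5 states the results, Section 6 applies them to examples, and Section 7 concludes. All proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Notation

For $S\subseteq[p]=\{1,\dots,p\}$, let $\mathbb R^S$ be the vectors in $\mathbb R^p$ supported in $S$. The $j$th unit vector is $\iota_j$. We write $\|\cdot\|$ for Hilbert space norms and the corresponding operator norms. The bound $\|X\|_{\psi_2}\le\sigma$ means $\mathbb E\exp(X^2/\sigma^2)\le2$.

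### 2.2 Data Generating Process

There are $K\ge2$ equally weighted environments. In environment $e$,
$$y=\beta^{*\top}x+\varepsilon,\qquad \mathbb E^{(e)}[\varepsilon\mid x_{S^*}]=0,\qquad S^*=\operatorname{supp}(\beta^*).$$
Let $s=|S^*|\ge1$ and $s_+=\min_{j\in S^*}|\beta^*_j|^2$. Write $\Sigma^{(e)}=\mathbb E^{(e)}[xx^\top]$ and $\bar\Sigma=K^{-1}\sum_e\Sigma^{(e)}$.

### 2.3 Missing Outcomes and Imputation

Each environment supplies $N$ i.i.d. observations, independently of the others. Outcomes are missing completely at random, and only the first $n^{(e)}$ are observed. Within an environment, $\widehat{\mathbb E}_N$ and $\widehat{\mathbb E}_n$ denote averages over all observations and over the labeled ones. A fixed imputation function $h=h^{(e)}$ is given. Its error $z=h(x)-y$ need not have mean zero.

## 3 Preliminary - A Review of the IAEI Estimator

Let $\phi:\mathbb R\to\mathbb R^q$ have the identity as its first coordinate, and let $\Phi=(\phi(x_1),\dots,\phi(x_p))$. The IAEI estimator $\widehat\beta$ is a global minimizer of
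$$\widehat R(\beta)+\gamma\sum_{j:\beta_j\ne0}\frac1K\sum_e\Big\|\widehat{\mathbb E}_N[\phi(x_j)(h-\beta^\top x)]+\widehat{\mathbb E}_n[\phi(x_j)(y-h)]\Big\|^2,\tag{1}$$
where
$$\widehat R(\beta)=\frac1K\sum_e\Big\{\widehat{\mathbb E}_N(h-\beta^\top x)^2+\widehat{\mathbb E}_n\big[(y-\beta^\top x)^2-(h-\beta^\top x)^2\big]\Big\}.$$
The original penalty has $q=1$, and the enhanced penalty has $\phi(x_j)=(x_j,x_j^2)$. When all labels are observed, $\widehat\beta$ is the EILLS estimator. We write $\widehat S=\operatorname{supp}(\widehat\beta)$.

Let $\beta^{(e,S)}$ be the population least squares coefficient on $S$ in environment $e$, and let $\bar\beta^{(S)}$ be its average over $e$. The identification threshold $\gamma^*$ of Fan et al. (2024) is the smallest number in $[0,\infty]$ for which
$$\Big\|\frac1K\sum_e\mathbb E^{(e)}[x_S\varepsilon]\Big\|^2\le\kappa_L^3\gamma^*\,\bar d_S\quad\text{for all }S,\qquad \bar d_S=\frac1K\sum_e\|\beta^{(e,S)}-\bar\beta^{(S)}\|^2 .$$
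Here $\kappa_L>0$ is a lower bound on the eigenvalues of all $\Sigma^{(e)}$. For $\gamma\ge3\gamma^*\vee1$ and sufficiently large samples, the known guarantee is $S^*\subseteq\widehat S\subseteq\mathcal G^c$ with high probability, where $\mathcal G=\{j:\sum_e\mathbb E^{(e)}[x_j\varepsilon]\ne0\}$.

## 4 Methodology

### 4.1 The Objective on a Fixed Support

The moments of one variable form a vector in $\mathbb H=\mathbb R^{qK}$, with inner product $\langle f,f'\rangle=K^{-1}\sum_ef^{(e)\top}f'^{(e)}$. Let $\mathbf 1\in\mathbb H$ be the unit vector whose blocks all equal $(1,0,\dots,0)$, and write $\bar f=\langle f,\mathbf 1\rangle$. On $\mathbb H^p$, the bar acts on each of the $p$ rows, and a subscript selects rows.

Define $\widehat a\in\mathbb H^p$ and $\widehat A:\mathbb R^p\to\mathbb H^p$ by
$$\widehat a^{(e)}=\widehat{\mathbb E}_N[\Phi\varepsilon]+(\widehat{\mathbb E}_N-\widehat{\mathbb E}_n)[\Phi z],\qquad(\widehat Au)^{(e)}=\widehat{\mathbb E}_N[\Phi x^\top]u .$$
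Let $a$ and $A$ be their expectations. Put $\widehat g(u)=\widehat a-\widehat Au$ and $g(u)=a-Au$. Note that $a_{S^*}=0$ and $\overline{Au}=\bar\Sigma u$.

Let $\widehat\Sigma$ be the pooled sample Gram matrix. For $u$ in $\mathcal U_S=\mathbb R^S-\beta^*$, set
$$\widehat Q_S(u)=u^\top\widehat\Sigma u-2u^\top\bar{\widehat a}+\gamma\|\widehat g_S(u)\|^2 .$$
Up to the constant $\widehat R(\beta^*)$, this bounds (1) at $\beta^*+u$ from above, with equality when the support is exactly $S$. Hence $\widehat S$ minimizes $S\mapsto\min_{\mathcal U_S}\widehat Q_S$.

### 4.2 The Limiting Selection Problem

The set of **null variables** is $\mathcal N=\{j\notin S^*:a_j=0\}$. In the asymptotic results we assume it is nonempty. For $Z\in\mathbb H^p$ and $T\subseteq\mathcal N$, define
$$V(T)=\min_{u\in\mathbb R^{S^*\cup T}}\Big\{u^\top\bar\Sigma u-2u^\top\bar Z+\gamma\|(Z-Au)_{S^*\cup T}\|^2\Big\}.$$

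**Definition 1.** For $b\in\mathbb R^{\mathcal N}$, let $\rho(b)=\min_{w\in\mathbb R^{S^*}}\|A_{S^*}(b-w)\|$. The *instability* of the null variable $j$ is $\rho_j=\rho(\iota_j)$, and that of the design is $\rho=\max_{\|b\|=1}\rho(b)$. The *effective regularization parameters* are
$$\Gamma_j=\frac{\gamma}{1+\gamma\rho_j},\qquad\Gamma=\frac{\gamma}{1+\gamma\rho}.$$

For the original penalty, $\rho_j=0$ means that the linear regression of $x_j$ on $x_{S^*}$ has the same coefficients in all environments. Given $S^*$, this is a property of the covariates alone. Since $\rho(\cdot)$ is a seminorm, $\rho=0$ exactly when every $\rho_j$ is zero.

### 4.3 Splitting the Environments

The *$B$-split estimator* divides the labeled and the unlabeled observations of each environment into $B$ equal parts, and minimizes (1) over the resulting $BK$ environments. Splitting changes neither the population objective nor $\gamma^*$. It increases the noise that a variable must pay for, and it measures that noise with more degrees of freedom.

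## 5 Theory

We first list the conditions. Conditions 1 and 2 are used throughout. Condition 3 is for the asymptotic results, and Condition 4 is for the non-asymptotic one.

**Condition 1.** For every $e$, $\Sigma^{(e)}\succeq\kappa_LI$ and $\|\mathbb E^{(e)}[\Phi x^\top]\|\le\kappa_U$.

**Condition 2.** $\gamma^*<\infty$.

**Condition 3.** The distributions are fixed, $N\to\infty$, and $n^{(e)}/N\to1-\tau^{(e)}>0$. The matrices
$$\Omega^{(e)}=\operatorname{Cov}^{(e)}(\Phi\varepsilon)+\frac{\tau^{(e)}}{1-\tau^{(e)}}\operatorname{Cov}^{(e)}(\Phi z)$$
are finite. Restricted to the variables in $S^*\cup\mathcal N$, their eigenvalues lie in $[\omega,\kappa_\Omega\omega]$ for some $\omega>0$.

**Condition 4.** We have $q=1$ and $n^{(e)}=n$, with either $N\ge2n$ or $N=n$. In every environment, $\|u^\top x\|_{\psi_2}\le\sigma_x\|u\|$ for all $u$, $\|\varepsilon\|_{\psi_2}\le\sigma_\varepsilon$, and $\|z\|_{\psi_2}\le\sigma_z$. For some $c_0>0$ and all $j\notin S^*$, $\operatorname{Var}^{(e)}(x_j\varepsilon)\ge c_0\sigma_\varepsilon^2>0$ and $\operatorname{Var}^{(e)}(x_jz)\ge c_0\sigma_z^2$.

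Condition 2 is the identification condition of Fan et al. (2024). The variance bounds in Conditions 3 and 4 make the noise comparable across variables and environments. Below, $c$ and $C$ are positive constants that depend only on $(\kappa_L,\kappa_U,\kappa_\Omega)$ under Condition 3, and only on $(\kappa_L,\kappa_U,\sigma_x,c_0)$ under Condition 4. In particular, they do not depend on $p$, $s$, $K$ or $\gamma$.

### 5.1 Limit Law of the Selected Set

**Theorem 1 (Limit Law).** Suppose Conditions 1–3 hold and $\gamma\ge3\gamma^*\vee1$. Let $Z^{(e)}\sim N(0,\Omega^{(e)})$ be independent. Then $V$ almost surely has a unique minimizer $T_\gamma$, and $\widehat S$ converges in distribution to $S^*\cup T_\gamma$. In particular,
$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S^*|}{|\widehat S|\vee1}\longrightarrow\mathbb E\frac{|T_\gamma|}{s+|T_\gamma|}.$$

**Corollary 1 (Independent Null Variables).** In Theorem 1, let $x_j$, $j\notin S^*$, be standard normal, independent of $\varepsilon$ and of the other covariates, and unused by the imputation functions. Put $\nu_e^2=\mathbb E^{(e)}\varepsilon^2+\tau^{(e)}(1-\tau^{(e)})^{-1}\mathbb E^{(e)}z^2$ and $\alpha=\lim\mathbb P(j\in\widehat S)$.

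(i) For the original penalty and equal $\nu_e$,
$$\alpha=\mathbb P\Big(|t_{K-1}|>\sqrt{\gamma(K-1)}\Big)\asymp K^{-1/2}(1+\gamma)^{-(K-1)/2}.$$

(ii) For the original penalty, $K=2$ and $\gamma>1$,
$$\alpha=\frac1\pi\arctan\frac{4\sqrt\gamma\,\nu_1\nu_2}{(\gamma-1)(\nu_1^2+\nu_2^2)}.$$

(iii) For the enhanced penalty, equal $\nu_e$, and centered $x$ and $z$,
$$\alpha=\mathbb P\big(\chi_1^2>\gamma\{\chi^2_{K-1}+3\chi_K^2\}\big),$$
where the three chi-squared variables are independent.

Thus $\gamma$ also sets the critical value of a Student test. In (i), neither the missing ratio nor the accuracy of the imputation affects the level of that test.

### 5.2 Two-sided Bound on the Selection Error

**Theorem 2 (Selection Error).** Under the assumptions of Theorem 1, put $d=qK-1$. There are constants $c,C$ such that, with $\mathcal M=\sum_{j\in\mathcal N}(1+C\Gamma_j)^{-d/2}$,
$$c\,(1\wedge\mathcal M)\ \le\ \lim_{N\to\infty}\mathbb P(\widehat S\ne S^*)\ \le\ 4|\mathcal N|\,(1+c\Gamma)^{-d/2}.$$
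If $d\ge4$, the limit is also at least $\mathcal M/(\mathcal M+2)$.

The lower bound shows that the limiting FDR is positive for every design and every fixed $\gamma$ covered by Theorem 1. When the $\rho_j$ are comparable to $\rho$, the two bounds have the same form and differ only in their constants.

Since $\Gamma\ge(1+\kappa_U)^{-1}$, the limiting error tends to zero as $|\mathcal N|\to\infty$ whenever $d\ge C\log|\mathcal N|$. It tends to one whenever $4\le d\le c\log|\mathcal N|/\log(2+\gamma)$. If all null variables are as in Corollary 1(i), their selections are independent in the limit. The threshold is then, to first order,
$$(K-1)\log(1+\gamma)=2\log|\mathcal N| .$$

In that case a larger $\gamma$ can compensate for few environments. In general it cannot, because $\Gamma_j\le1/\rho_j$. The next result shows that choosing $\gamma$ from the data does not help either.

### 5.3 A Necessary and Sufficient Condition for Selection Consistency

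**Theorem 3 (Selection Consistency).** Suppose Conditions 1–3 hold.

(i) If $\rho=0$, then $\mathbb P(\widehat S=S^*)\to1$ for every sequence $\gamma_N\to\infty$ with $\gamma_N=o(N)$.

(ii) If $\rho_j>0$ for some $j\in\mathcal N$, then
$$\liminf_{N\to\infty}\mathbb P\big(\widehat S\ne S^*\text{ for every }\gamma\ge0\big)>0 .$$

Part (ii) does not need Condition 2, and it needs Conditions 1 and 3 only on $S^*\cup\{j\}$.

In case (ii), the true support is absent from the whole regularization path with non-vanishing probability. An unstable null variable can fit part of the noise in the moments of the important variables. That gain is multiplied by $\gamma$, just as its cost is.

### 5.4 Non-asymptotic Exact Recovery and $\ell_2$ Error Bound

Define the noise level of one estimated moment by
$$v=\frac{\sigma_\varepsilon^2}{N}+\sigma_z^2\Big(\frac1n-\frac1N\Big).$$

**Theorem 4 (Exact Recovery).** Suppose Conditions 1, 2 and 4 hold. Let $t\ge1$, $L=t+\log(pK)$ and $\gamma\ge C\gamma^*\vee1$. If
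$$K\ge C(t+\log p),\qquad n\ge t+\log K,\qquad s_+\ge C\gamma v,\qquad N\ge C\gamma\{p+s(s+L)\},$$
then with probability at least $1-Ce^{-t}$,
$$\widehat S=S^*\qquad\text{and}\qquad\|\widehat\beta-\beta^*\|^2\le Cv\Big\{\frac{s+t}{K}+\frac{s(s+L)}{N}\Big\}.$$

Theorem 2 shows that, for fixed $\gamma$, the order $\log p$ in the first requirement cannot be reduced, even with unlimited labels.

We compare Theorem 4 with Theorems 2 and 3 of Jia and Bradic (2026). Their results allow any number of environments. They require at least $p$ labels in each, their selection result also involves the smallest heterogeneity gap, and they conclude $S^*\subseteq\widehat S\subseteq\mathcal G^c$. Theorem 4 gives equality and has no separate gap condition. With enough unlabeled data, it needs only order $t+\log K+\gamma\sigma_z^2/s_+$ labels per environment. Their squared error has a leading term of order $\gamma^2|\mathcal G^c|/(nK)$. Ours replaces $|\mathcal G^c|$ by $s$ and has no factor $\gamma$.

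The $\ell_0$-penalized result of Fan et al. (2024) needs a second tuning parameter and at least order $\log p$ labels per environment. On the other hand, it allows $p>N$, which Theorem 4 does not.

**Corollary 2 (Splitting).** Fix the distributions and $K$. Assume Conditions 1, 2 and 4, and fix $\gamma\ge C\gamma^*\vee1$. If $B\to\infty$ and $B^2=o(n)$, then the $B$-split estimator satisfies $\mathbb P(\widehat S=S^*)\to1$, whatever the value of $\rho$.

## 6 Examples

### 6.1 The Simulation Models of Jia and Bradic

All four of their models have $S^*=\{1,2,3\}$ and independent standard normal disturbances $u_j$, with
$$x_1=u_1,\qquad x_2=\sin x_4+u_2,\qquad x_3=\cos x_4+u_3 .$$
The first environment has $x_4=u_4$, and the second has $x_4=u_4^2-1$. The noise $\varepsilon$ is centered and independent of $(x_1,\dots,x_4)$, which has a density. Hence $4\in\mathcal N$, and $\Omega^{(e)}$ is positive definite on these four variables.

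In the first environment, the regression of $x_4$ on $x_{S^*}$ has coefficients $(0,w_2,0)$, where $w_2=2e^{-1/2}/(3-e^{-2})\approx0.42$. In the second, the characteristic function $e^{-it}(1-2it)^{-1/2}$ of $x_4$ gives $\mathbb E[x_3x_4]\approx-0.37$ and $\mathbb E[x_3x_2]\approx-0.24$. Thus $\mathbb E^{(2)}[x_3(x_4-w_2x_2)]\ne0$, so $\rho_4>0$.

Theorem 3(ii) therefore applies to all four models, with either penalty and any fixed imputation for which $\Omega^{(e)}$ is finite. No tuning rule makes both the FDR and the probability of missing an important variable tend to zero.

### 6.2 The Enhanced Penalty

Take $K=2$, $\gamma=20$ and equal $\nu_e$ in Corollary 1. The original penalty selects an independent null variable with limiting probability $0.140$. For the enhanced penalty, bounding the Gaussian density in (iii) by its maximum gives less than $0.0016$. This improvement occurs even for linear Gaussian data, since it comes from the extra degrees of freedom. It is separate from the ability of quadratic moments to detect nonlinear spurious relationships.

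The enhanced penalty can also destroy consistency. Let $S^*=\{1\}$, $x_1=u_1$ and $x_2=u_1^2-1+u_2$ in every environment, with independent $\varepsilon$. Then $\rho=0$ for the original penalty, but $\rho=2$ for the enhanced one.

### 6.3 A Design in Which No Fixed Parameter Helps

Let $(x_j,x_{s+j})$, $j\le s$, be independent centered Gaussian pairs with unit variances. Their correlation is $1/2$ in half of the environments and $-1/2$ in the other half. Take $S^*=[s]$, independent Gaussian noise and complete labels. Then $\rho_j=1/2$ for all $s$ null variables, so $\Gamma_j\le2$. If $s\to\infty$ and $6\le K\le c\log s$, the limiting selection error of the original penalty tends to one, uniformly over $\gamma\ge1$.

## 7 Conclusion

We have determined how EILLS and IAEI treat null variables. More labels do not remove them. A larger regularization parameter removes them exactly when $\rho=0$. Order $\log p$ environments remove them in well-conditioned designs, and such environments can be created by splitting.

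Our results concern the global minimizer, and invariance pursuit is computationally hard in general (Gu et al., 2025). Theorem 4 also needs imputation errors of comparable size and at least order $p$ covariate vectors per environment. Relaxing these requirements remains open, as does the exact threshold constant for correlated designs.

# Supplementary Materials

## A Technical Lemmas

We repeatedly use $\|A\|\le\kappa_U$ and
$$\kappa_L\|u\|\le\|(\bar\Sigma u)_S\|\le\|A_Su\|\qquad\text{for }u\in\mathbb R^S.\tag{2}$$
Let $Q_S$ be the population version of $\widehat Q_S$. The first lemma is the strong convexity argument of Fan et al. (2024).

**Lemma 1.** For $u\in\mathcal U_S$, we have $\|\bar a_S\|^2\le\kappa_L\gamma^*\|g_S(u)\|^2$. If $\gamma\ge3\gamma^*$, then
$$Q_S(u)\ge\tfrac{\kappa_L}2\|u\|^2+\tfrac\gamma3\|g_S(u)\|^2 .$$

*Proof.* In environment $e$, the first coordinates of $g_S(u)$ form the vector $[\Sigma^{(e)}(\beta^{(e,S)}-\beta^*-u)]_S$. Hence $\|g_S(u)\|^2\ge\kappa_L^2\bar d_S$, which gives the first claim. Since $u\in\mathbb R^{S\cup S^*}$ and $a_{S^*}=0$, we have $2u^\top\bar a\le\kappa_L\|u\|^2/2+2\|\bar a_S\|^2/\kappa_L$. This gives the second. ∎

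Next we describe the fit on the true support. Put
$$H(u,u')=u^\top\bar\Sigma u'+\gamma\langle A_{S^*}u,A_{S^*}u'\rangle,\qquad H(u)=H(u,u).$$
Given $Z\in\mathbb H^p$, define $u^0\in\mathbb R^{S^*}$ by
$$H(u^0,w)=w^\top\bar Z+\gamma\langle A_{S^*}w,Z_{S^*}\rangle\quad\text{for all }w\in\mathbb R^{S^*},\tag{3}$$
and set
$$Y=Z-Au^0,\qquad G_j=\bar Y_j+\gamma\langle A_{S^*}\iota_j,Y_{S^*}\rangle .$$

**Lemma 2.** Let $\gamma\ge1$. The linear maps from $Z$ to $u^0$, $Y$ and $G/\gamma$ have norm at most $C$. The vector $u^0$ depends only on $Z_{S^*}$, and $G_{S^*}=0$. Moreover,
$$V(T)-V(\emptyset)=\min_{\delta\in\mathbb R^{S^*\cup T}}\big\{H(\delta)-2\delta_T^\top G_T+\gamma\|Y_T-A_T\delta\|^2\big\}.\tag{4}$$

*Proof.* Taking $w=u^0$ in (3) and using (2) gives $\gamma\kappa_L^2\|u^0\|\le(1+\gamma\kappa_U)\|Z\|$. The norm bounds follow. Equation (3) says that $G_{S^*}=0$, and it is the first-order condition for $V(\emptyset)$. Substituting $u=u^0+\delta$ in $V(T)$ gives (4). ∎

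The last lemma gives Gaussian-type tails although each environment has few labels. Its proof uses self-normalization, as in de la Peña et al. (2009). Write $\xi=\widehat a-a$.

**Lemma 3.** Assume Condition 4 and $n\ge t+\log K$.

(i) There is an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge1-e^{-t}$ such that, for every fixed $f\in\mathbb H^p$ and $\alpha>0$,
$$\mathbb P\Big(\mathcal A\cap\big\{|\langle f,\xi\rangle|>C\|f\|\sqrt{v\alpha/K}\big\}\Big)\le2e^{-\alpha}.$$

(ii) For each $j\notin S^*$, $\mathbb P(\|\xi_j\|^2<cv)\le e^{-cK}$.

*Proof.* In one environment,
$$\xi^{(e)}=\sum_{i=1}^N\big(x_i\varrho_i-\mathbb E[x_i\varrho_i]\big),\qquad\varrho_i=\frac{\varepsilon_i}N+b_iz_i,\qquad b_i=\frac1N-\frac{1\{i\le n\}}n .$$
Here $\sum_ib_i^2=1/n-1/N$. Condition 4 also gives $|b_i|\le1/n-1/N$. Thus $\sigma_i=\sigma_\varepsilon/N+|b_i|\sigma_z$ satisfies
$$\|\varrho_i\|_{\psi_2}\le\sigma_i,\qquad\sum_i\sigma_i^2\le2v,\qquad\sigma_i^2\le2v/n .$$
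By Jensen's inequality, $\mathbb E\exp\{n\sum_i\varrho_i^2/(2v)\}\le2^n$. Hence the event $\mathcal A$ that $\sum_i\varrho_i^2\le4v$ in every environment has probability at least $1-Ke^{-n}\ge1-e^{-t}$.

Let $X$ and $X'$ have $\psi_2$ norm at most one, with arbitrary dependence. For every real $\lambda$,
$$\mathbb E\exp\big\{\lambda(XX'-\mathbb E[XX'])-C\lambda^2(1+X'^2)\big\}\le1.\tag{5}$$
For $|\lambda|\le c$, this follows from the usual bound for a centered sub-exponential variable. For $|\lambda|>c$, use $\lambda XX'\le X^2+\lambda^2X'^2/4$ and $|\mathbb E[XX']|\le1$. The left side is then at most $2\exp(|\lambda|-C\lambda^2)$, which is at most one for large $C$.

Apply (5) to the normalized pairs $(f^{(e)\top}x_i,\varrho_i)$ and multiply over $i$ and $e$. On $\mathcal A$, the total compensating term is at most $C\lambda^2Kv\|f\|^2$. Therefore
$$\mathbb E\big[1_{\mathcal A}\,e^{\lambda K\langle f,\xi\rangle}\big]\le e^{C\lambda^2Kv\|f\|^2},$$
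and Chernoff's bound gives (i).

For (ii), since $\sum_ib_i=0$,
$$\mathbb E(\xi_j^{(e)})^2=\frac{\operatorname{Var}(x_j\varepsilon)}N+\Big(\frac1n-\frac1N\Big)\operatorname{Var}(x_jz)\ge c_0v .$$
Also $\mathbb E(\xi_j^{(e)})^4\le C(\sum_i\sigma_i^2)^2\le Cv^2$. By the Paley–Zygmund inequality, $(\xi_j^{(e)})^2\ge c_0v/2$ with probability at least $c$. These events are independent over $e$, so a binomial tail bound gives (ii). ∎

## B Proofs for Asymptotic Results

### B.1 Proof of Theorem 1

The two terms defining $\widehat a^{(e)}$ are uncorrelated. The central limit theorem, applied to the labeled and unlabeled observations separately, gives $\sqrt N\xi\Rightarrow Z$. Also $\widehat A\to A$ in probability.

Each minimum over $\mathcal U_S$ is continuous in $(\widehat a,\widehat A)$ wherever $\widehat\Sigma\succ0$. By Lemma 1, $\min Q_S>0$ unless $0\in\mathcal U_S$ and $a_S=0$, that is, unless $S^*\subseteq S\subseteq S^*\cup\mathcal N$. Since $\min Q_{S^*}=0$, all other sets are selected with probability tending to zero.

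For $S=S^*\cup T$ with $T\subseteq\mathcal N$, the quantity $N\min\widehat Q_S$ equals $V(T)$ evaluated at $(\sqrt N\xi,\widehat A)$ in place of $(Z,A)$. These quantities converge jointly in distribution to $(V(T))_T$.

It remains to exclude ties. Let $j\in T\setminus T'$. Choose $Z$ with only row $j$ nonzero and with $\bar Z_j=0$. Then $V(T')=0<V(T)$. So $V(T)-V(T')$ is a nonzero quadratic form in a nondegenerate Gaussian vector, and it is almost surely nonzero. The continuous mapping theorem completes the proof. ∎

### B.2 Proof of Corollary 1

The assumptions give $A_ju=u_j\mathbf 1$ and $A_i\iota_j=0$ for $i\ne j$. Hence, for $j\notin T$,
$$V(T\cup\{j\})-V(T)=\min_b\{b^2-2b\bar Z_j+\gamma\|Z_j-b\mathbf 1\|^2\}=-\bar Z_j^2+\gamma\|Z_j-\bar Z_j\mathbf 1\|^2 .$$
The variable is selected exactly when this is negative.

The first coordinate of $Z_j^{(e)}$ has variance $\nu_e^2$. In (iii), the second coordinate is independent of it and has variance $3\nu_e^2$. This gives (iii) and the equality in (i).

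The probability in (i) is that of a $\mathrm{Beta}((K-1)/2,1/2)$ variable falling below $(1+\gamma)^{-1}$. Its density is of order $\sqrt K\,x^{(K-3)/2}$ on $(0,1/2]$, and integration gives the stated order.

In (ii), selection means $Z_j^{(1)}/Z_j^{(2)}\in(1/r,r)$ with $r=(\sqrt\gamma+1)/(\sqrt\gamma-1)$. This ratio is Cauchy with scale $\nu_1/\nu_2$, and the formula follows from the subtraction rule for the arctangent. ∎

### B.3 Proof of Theorem 2

We bound $\mathbb P(T_\gamma\ne\emptyset)$, working only with the rows in $S^*\cup\mathcal N$. Since $V$ is homogeneous in $Z$, we may rescale $Z$ so that its covariance operator has spectrum in $[1,\kappa_\Omega]$.

We can then write $Z=Z'+\zeta$, where $\zeta$ is standard Gaussian on $\mathbb H^{\mathcal N}$, vanishes on $S^*$, and is independent of the Gaussian vector $Z'$. Accordingly $Y=Y'+\zeta$, where $Y'=Z'-Au^0$ is a function of $Z'$.

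Let $Wb$ be the minimizer in Definition 1. The map $W$ is linear with $\|W\|\le\kappa_U/\kappa_L$, and $A_{S^*}(b-Wb)$ is orthogonal to $A_{S^*}\mathbb R^{S^*}$. Since $\rho_j\le\rho\le\kappa_U$, we have $\Gamma_j\ge\Gamma\ge c$.

*Step 1.* UPPER BOUND. For $b\in\mathbb R^{\mathcal N}$, the identity $G_{S^*}=0$ gives
$$b^\top G=(b-Wb)^\top\bar Y+\gamma\langle A_{S^*}(b-Wb),Y_{S^*}\rangle .$$
So the map from $Z$ to $\tilde G=G/(1+\gamma\rho)$ has norm at most $C$.

Suppose $V(T)\le V(\emptyset)$ with $|T|=k\ge1$. Let $\delta$ attain (4), and put $r^2=\|A_{S^*}\delta\|^2+\|Y_T-A_T\delta\|^2$. Then (4) and (2) give
$$\Gamma r^2\le2\|\delta\|\|\tilde G_T\|,\qquad\kappa_L\|\delta\|\le\|(\bar\Sigma\delta)_{S^*\cup T}\|\le r+\|\bar Y_T\| .$$
Because $\Gamma\ge c$, it follows that $\Gamma r^2\le C(\|\tilde G_T\|^2+\|\bar Y_T\|^2)$.

Write $\delta=(\delta_T-W\delta_T)+w$ with $w\in\mathbb R^{S^*}$. By orthogonality, $\kappa_L\|w\|\le\|A_{S^*}w\|\le r$. Let $\Pi$ be the projection of $\mathbb H^T$ onto the orthogonal complement of $\{A_T(b-Wb):b\in\mathbb R^T\}$. Its rank is at least $kd$, and $\|\Pi Y_T\|\le r+\kappa_U\|w\|\le Cr$. Thus
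$$\Gamma\|\Pi Y_T\|^2\le C\big(\|\tilde G_T\|^2+\|\bar Y_T\|^2\big).\tag{6}$$

Express $Z$ through a standard Gaussian vector $\zeta_0$. After multiplication by a constant, (6) reads $\zeta_0^\top B_2\zeta_0\le\zeta_0^\top B_1\zeta_0$. Here $0\preceq B_1\preceq I/2$ has rank at most $2k$. The matrix $B_2\succeq0$ has at least $kd$ eigenvalues above $c\Gamma$, since $\operatorname{Cov}(Y_T)\succeq I$. By Markov's inequality, the probability of (6) is at most
$$\mathbb Ee^{\zeta_0^\top(B_1-B_2)\zeta_0/2}=\det(I-B_1+B_2)^{-1/2}\le\{\det(I-B_1)\det(I+B_2)\}^{-1/2}\le\pi_0^k,$$
where $\pi_0=2(1+c\Gamma)^{-d/2}$. The middle inequality uses $(I-B_1)^{-1}\succeq I$.

Summing over nonempty $T$ gives at most $e^{|\mathcal N|\pi_0}-1$. This is at most $2|\mathcal N|\pi_0$ when $|\mathcal N|\pi_0\le1$. Otherwise the claimed bound is trivial.

*Step 2.* THE GAIN FROM ONE NULL VARIABLE. Fix $j\in\mathcal N$ and put $\Lambda=1+\gamma\rho_j$. Let $\ell$ minimize $H$ over $\iota_j+\mathbb R^{S^*}$, so that $H(\ell,w)=0$ for all $w\in\mathbb R^{S^*}$.

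Write $\ell=\ell_0+w$ with $\ell_0=\iota_j-W\iota_j$. Then
$$\kappa_L\|w\|^2\le H(w)=-H(\ell_0,w)=-w^\top\bar\Sigma\ell_0\le\rho_j\|w\| .$$
Hence $\|\ell\|\le C$ and $\rho_j\le\|A_{S^*}\ell\|\le C\rho_j$. With $\psi=A_j\ell$, inequality (2) gives
$$\|\psi\|+C\rho_j\ge\kappa_L.\tag{7}$$

Let $G_j'=G_j-\bar Y_j$. This is a linear functional of $Z_{S^*}$, and we denote its norm by $\lambda_j$. Put $\mu=2\bar\psi-H(\ell)$, so that $|\mu|\le C\Lambda$. We claim that, for a constant $c_1>0$,
$$\max(\lambda_j,\mu)\ge c_1\Lambda.\tag{8}$$
Since $H(\ell,u^0)=0$,
$$G_j=\ell^\top G=\ell^\top\bar Z+\gamma\langle A_{S^*}\ell,Z_{S^*}\rangle .$$
Thus $\lambda_j\ge\gamma\rho_j-C$, which proves (8) when $\gamma\rho_j$ exceeds a large constant. Next evaluate the functional at $Z=A\ell$. There $u^0=0$ and $G_j'=H(\ell)-\bar\psi$, so $H(\ell)-\bar\psi\le C\lambda_j$. It follows that $\mu\ge H(\ell)-C\lambda_j\ge\kappa_L-C\lambda_j$. This proves (8) when $\gamma\rho_j$ is bounded.

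Finally, if $Y_j=b\psi+f$ with $b\in\mathbb R$ and $f\in\mathbb H$, then taking $\delta=b\ell$ in (4) gives
$$V(\{j\})-V(\emptyset)\le-(2bG_j'+\mu b^2)+2|b|\|f\|+\gamma\|f\|^2.\tag{9}$$

*Step 3.* CONDITIONAL PROBABILITY OF A FALSE DISCOVERY. Define a function of $Z'$ by
$$\theta_j=\min\Big\{1,\ \big(C_1\sqrt d-\|Y_j'\|\big)_+,\ \big(|G_j'|/\lambda_j-\sqrt d\big)_+\Big\},$$
omitting the last entry if $\mu\ge c_1\Lambda$. The Gaussian variable $G_j'$ has standard deviation at least $\lambda_j$. The vector $Y_j'$ has dimension $d+1$ and covariance at most $CI$. For large $C_1$, Gaussian tail bounds therefore give $\mathbb E\theta_j\ge e^{-C_0d}$.

Suppose $\theta_j>0$. By (8) and $|\mu|\le C\Lambda$, there is a small constant $b_0>0$ such that
$$2bG_j'+\mu b^2\ge c\Lambda d\quad\text{whenever}\quad bG_j'\ge0\ \text{ and }\ b_0\sqrt d\le|b|\le2b_0\sqrt d .$$
For such $b$, the right side of (9) is negative if $\|f\|\le r_0=c\sqrt{d/\Gamma_j}$, with $c$ small.

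Thus $V(\{j\})<V(\emptyset)$ whenever $Y_j$ lies within $r_0$ of a segment of length $b_0\sqrt d\|\psi\|$. This neighborhood contains a cylinder of radius $r_0/2$ and length $b_0\sqrt d\|\psi\|+r_0$. The length is at least $c$, by (7) and $r_0\ge c\sqrt{\rho_j}\ge c\rho_j$. The cross-section contains a cube of side $r_0/\sqrt d$. So the volume is at least $c\,(c\Gamma_j^{-1/2})^d$.

The cylinder lies within $C\sqrt d$ of $Y_j'$, so the conditional density of $Y_j$ on it is at least $e^{-Cd}$. For every sufficiently large constant $C_2$, we obtain
$$\mathbb P\big(V(\{j\})<V(\emptyset)\mid Z'\big)\ge\pi_j\theta_j,\qquad\pi_j=(C_2\Gamma_j)^{-d/2}.$$

*Step 4.* LOWER BOUND. Given $Z'$, these events are independent over $j$. Put $F=\sum_j\pi_j\theta_j$. Then
$$\mathbb P(T_\gamma\ne\emptyset)\ge1-\mathbb Ee^{-F}\ge\frac{(\mathbb EF)^2}{\mathbb EF+\mathbb EF^2}.\tag{10}$$
The second inequality is the second moment bound for a Poisson variable with random mean $F$. Moreover, $\mathbb EF\ge e^{-C_0d}\sum_j\pi_j\ge\mathcal M$ for a suitable $C$.

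If $d\le3$, then $F\le\sum_j\pi_j\le C\,\mathbb EF$, so (10) is at least $c(1\wedge\mathcal M)$.

If $d\ge4$, we bound the variance of $F$. The maps from $Z'$ to $Y'$ and to $(G'_j/\gamma)_j$ have norm at most $C$. By (8), $\gamma/\lambda_j\le C\Gamma_j$ whenever the last entry of $\theta_j$ is present. By the Cauchy–Schwarz inequality, $F$ is therefore Lipschitz in $Z'$ with squared constant at most $C\sum_j\pi_j^2\Gamma_j^2$.

The Gaussian Poincaré inequality bounds $\operatorname{Var}F$ by a constant multiple of this sum. Since $d\ge4$ and $\Gamma_j\ge c$, a large $C_2$ makes $C\pi_j\Gamma_j^2\le e^{-C_0d}$. Then $\operatorname{Var}F\le\mathbb EF$, and (10) is at least $\mathbb EF/(\mathbb EF+2)\ge\mathcal M/(\mathcal M+2)$. ∎

### B.4 Proof of Theorem 3

By (2), the quadratic form defining $\tilde V(T)=V(T)/(1+\gamma)$ is positive definite, uniformly over $\gamma\in[0,\infty]$. Hence $\tilde V(T)$ is jointly continuous in $(Z,A,\gamma)$ near the true $A$, including at $\gamma=\infty$.

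(i) The function $\widehat Q_S$ is nondecreasing in $\gamma$, while $\widehat Q_{S^*}(0)=O_P(\gamma_N/N)$. So, as in B.1, only the sets $S^*\cup T$ with $T\subseteq\mathcal N$ remain. Their rescaled minima converge jointly to
$$\tilde V_\infty(T)=\min_{u\in\mathbb R^{S^*\cup T}}\big\{\|Z_{S^*}-A_{S^*}u\|^2+\|Z_T-A_Tu\|^2\big\}.$$
When $\rho=0$, the first term is at least $\tilde V_\infty(\emptyset)$. Equality confines $u$ to an affine space of dimension $|T|$ determined by $Z_{S^*}$. The second term can vanish on that space only if $Z_T$ lies in a given affine space of dimension at most $|T|<qK|T|$. This has conditional probability zero. Hence $\tilde V_\infty(T)>\tilde V_\infty(\emptyset)$ almost surely for every nonempty $T$.

(ii) At $Z=A\iota_j$, the objective defining $V(T)$ equals
$$(u-\iota_j)^\top\bar\Sigma(u-\iota_j)+\gamma\|A_{S^*\cup T}(u-\iota_j)\|^2-\bar\Sigma_{jj}.$$
Therefore, for every $\gamma\in[0,\infty]$,
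$$\tilde V(\emptyset)-\tilde V(\{j\})\ge\frac{\kappa_L+\gamma\rho_j^2}{1+\gamma}\ge\kappa_L\wedge\rho_j^2 .$$
By compactness of $[0,\infty]$, the difference stays positive for all $\gamma$ on an open neighborhood of $(A\iota_j,A)$, restricted to $S^*\cup\{j\}$. The Gaussian limit has full support there, so $(\sqrt N\xi,\widehat A)$ enters this neighborhood with probability bounded away from zero as $N\to\infty$. On that event, $S^*\cup\{j\}$ has a smaller objective than $S^*$ for every $\gamma$. ∎

## C Proofs for Non-asymptotic Results

### C.1 Proof of Theorem 4

Fix a small constant $\epsilon\in(0,1)$, to be chosen at the end. Within the proof, $c$ and $C$ do not depend on $\epsilon$. The constant in the hypotheses does. We take it large enough that $L/K$ is small relative to $\epsilon^2$, that $\gamma^*\le\epsilon^2\gamma$, and that $\gamma v\le\epsilon^2s_+$.

Define $u^0$, $Y$ and $G$ as in Lemma 2, with $Z=\xi$. Let $\Delta=\widehat A-A$, whose block $\Delta^{(e)}$ is the error of a sample Gram matrix.

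For $S\ne S^*$, put
$$I=S\cap S^*,\quad T=S\setminus S^*,\quad M=S^*\setminus S,\quad U=S\cup S^*,\quad k=|T|,\quad m=|M| .$$
Here $T$ may contain spurious variables, and $k+m\ge1$. Let $u^S\in\mathcal U_S$ solve $\bar g_S(u^S)=0$. Define $\mathcal L(\delta)=\delta^\top\bar Y+\gamma\langle Y_I,A_I\delta\rangle$.

*Step 1.* HIGH PROBABILITY BOUNDS. With probability at least $1-Ce^{-t}$, the following hold for all $e$, $j$ and $S\ne S^*$.

(a) $\|\Delta^{(e)}\|\le\epsilon/\sqrt\gamma$. Its principal submatrix on $S^*\cup\{j\}$ has norm at most $C\sqrt{(s+L)/N}\le\epsilon/\sqrt{\gamma s}$.

(b) $\|\xi_j\|\le C\sqrt v$. If $j\notin S^*$, also $\|\xi_j\|^2\ge cv$.

(c) Each of $|u^0_j|$, $|(\Sigma^{(e)}u^0)_j|$, $|\bar Y_j|$ and $|G_j|/\gamma$ is at most $\epsilon\sqrt v$. Also $\|u^0\|^2\le Cv(s+t)/K$.

(d) $|\langle\xi_T,g_T(u^S)\rangle|\le\epsilon\sqrt{(k+m)v}\,\|g_T(u^S)\|$ and $|\mathcal L(u^S)|\le\epsilon\sqrt{(k+m)v}\,(\|u^S\|+\gamma\|A_Iu^S\|)$.

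For (a), a sub-Gaussian sample Gram matrix of dimension $i$ has error at most $C\{\sqrt{(i+L)/N}+(i+L)/N\}$ with probability at least $1-2e^{-L}$ (Vershynin, 2018, Sections 4.6–4.7). Take a union bound over $e$ and $j$.

The lower bound in (b) is Lemma 3(ii). The other statements follow from Lemmas 2 and 3(i). For the upper bound in (b), use a $1/2$-net of the unit sphere of $\mathbb H$, of size at most $5^K$, with $\alpha=3K$. For (c), take $\alpha=L$ for the coordinates, and use a net with $\alpha=2s+t$ for the norm. For (d), take $\alpha=3(k+m)L$, noting that at most $p^i$ sets have $k+m=i$.

The rest of the proof is deterministic. Fix $S\ne S^*$ and $u\in\mathcal U_S$. Put $\delta=u-u^0$, $\delta'=\delta-u^S$, and
$$r^2=\|A_I\delta\|^2+\|\widehat g_T(u)\|^2,\qquad\theta=\epsilon\sqrt{kv}+\sqrt{mv}+\epsilon\|\delta\|/\sqrt\gamma .$$
We will show that $\widehat Q_S(u)>\widehat Q_{S^*}(u^0)$.

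By (a), $\|\Delta^{(e)}_{U,S^*}\|^2\le(k+1)\epsilon^2/(\gamma s)$. Since $\|u^0\|\le\sqrt{sv}$ and $k+1\le2(k+m)$,
$$\|\Delta_Uu^0\|\le2\theta,\qquad\|\Delta\delta\|\le\theta,\qquad\|\Delta_I\delta\|\le\theta\sqrt{(k+1)/s}.\tag{11}$$
By (b) and (c), $\|Y_j\|\le C\sqrt v$ for every $j$. We also have the identity
$$\widehat g(u)=Y+g(\delta)-\Delta u.\tag{12}$$

*Step 2.* THE PENALTY PAID BY THE ADDED VARIABLES. We claim that
$$\|\delta'\|+\sqrt{kv}+\|g_S(u^S)\|\le C(r+\theta).\tag{13}$$

First, $(\bar\Sigma\delta')_S=-\bar g_S(\delta)$. On $I$, this vector has norm at most $\|A_I\delta\|\le r$. On $T$, it has norm at most $r+4\theta$, by (11), (12) and (c). Also $\delta'_M=-u^0_M$ has norm at most $\theta$. Now (2) gives $\|\delta'\|\le C(r+\theta)$.

Second, (12) yields
$$\xi_T+g_T(u^S)=\widehat g_T(u)+A_Tu^0+A_T\delta'+\Delta_Tu .$$
The right side has norm at most $C(r+\theta)$. By (b) and (d), the left side satisfies
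$$\|\xi_T+g_T(u^S)\|^2\ge\|\xi_T\|^2-\epsilon^2(k+m)v\ge ckv-\theta^2 .$$
Hence $\sqrt{kv}\le C(r+\theta)$.

Third, $\|g_T(u^S)\|\le C(r+\theta)+\|\xi_T\|\le C(r+\theta)$. Also $\|g_I(u^S)\|=\|A_Iu^S\|\le r+\kappa_U\|\delta'\|$. This proves (13).

*Step 3.* THE POSSIBLE GAIN. Expanding around $u^0$ gives
$$\begin{aligned}\widehat Q_S(u)-\widehat Q_{S^*}(u^0)={}&\delta^\top\widehat\Sigma\delta+\gamma\|\widehat g_T(u)\|^2+\gamma\|\widehat A_I\delta\|^2-\gamma\|\widehat g_M(u^0)\|^2\\&-2\delta^\top\overline{\widehat g(u^0)}-2\gamma\langle\widehat g_I(u^0),\widehat A_I\delta\rangle,\end{aligned}\tag{14}$$
where $\widehat g(u^0)=a+Y-\Delta u^0$. By (a) and (11), for small $\epsilon$ the first line on the right is at least
$$\tfrac{\kappa_L}2\|\delta\|^2+\gamma r^2-C\gamma\theta(r+\theta).$$
The second line equals $-2$ times
$$\delta^\top\bar a+\mathcal L(u^S)+\mathcal L(\delta')+\gamma\langle Y_I,\Delta_I\delta\rangle-\delta^\top\overline{\Delta u^0}-\gamma\langle\Delta_Iu^0,\widehat A_I\delta\rangle .$$
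We bound these terms in turn.

- By Lemma 1, $\gamma^*\le\epsilon^2\gamma$ and (13), $|\delta^\top\bar a|\le C\epsilon\sqrt\gamma\,\|\delta\|\|g_S(u^S)\|\le C\gamma\theta(r+\theta)$.
- By (d) and (13), $|\mathcal L(u^S)|\le\theta\|\delta\|+C\gamma\theta(r+\theta)$.
- Since $G_{S^*}=0$, we have $\mathcal L(\delta')=\delta_T'^\top G_T-\gamma\langle Y_M,A_M\delta'\rangle$. By (c) and (13), its absolute value is at most $C\gamma\theta(r+\theta)$.
- By (11) and (13), $\gamma|\langle Y_I,\Delta_I\delta\rangle|\le C\gamma\theta\sqrt{(k+1)v}\le C\gamma\theta(r+\theta)$.
- By (11), the last two terms are bounded in absolute value by $2\theta\|\delta\|$ and $2\gamma\theta(r+\theta)$.

*Step 4.* CONCLUSION FOR THE SUPPORT. Insert these bounds in (14) and apply Young's inequality. By (13), $r^2\ge ckv-\theta^2$. We obtain
$$\widehat Q_S(u)-\widehat Q_{S^*}(u^0)\ge\tfrac{\kappa_L}4\|\delta\|^2+c\gamma kv-C\gamma\theta^2 .$$
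For $j\in M$, we have $|\delta_j|=|\beta_j^*+u_j^0|\ge\sqrt{s_+}/2$. Therefore $\gamma mv\le\epsilon^2ms_+\le4\epsilon^2\|\delta\|^2$, and
$$\gamma\theta^2\le15\epsilon^2(\|\delta\|^2+\gamma kv).$$
For small enough $\epsilon$,
$$\widehat Q_S(u)-\widehat Q_{S^*}(u^0)\ge c\big(\|\delta\|^2+\gamma kv\big)>0 .$$
This holds for every $S\ne S^*$ and every $u\in\mathcal U_S$, so $\widehat S=S^*$.

*Step 5.* THE $\ell_2$ ERROR. Write $\widehat\beta-\beta^*=u^0+w$ with $w\in\mathbb R^{S^*}$. The identity (14) also holds for $S=S^*$ and $\delta=w$, and its left side is then nonpositive. By (2) and (a), its first line is at least $c\gamma\|w\|^2$.

In its second line, the terms without $\Delta$ sum to $-2w^\top G=0$. By (a), together with $\|Y_{S^*}\|+\|u^0\|\le C\sqrt{sv}$, the remaining terms are at most $C\gamma\sqrt{(s+L)/N}\sqrt{sv}\,\|w\|$ in absolute value. Hence $\|w\|^2\le Cvs(s+L)/N$. Combining this with the bound on $\|u^0\|$ in (c) completes the proof. ∎

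### C.2 Proof of Corollary 2

Apply Theorem 4 with $(K,n,N,v)$ replaced by $(BK,n/B,N/B,Bv)$, and take $t=cB$ for a small constant $c$. The value of $\gamma^*$ is unchanged. Since $B\to\infty$ and $B^2=o(n)$, all four requirements hold eventually. The error probability is then at most $Ce^{-cB}$, which tends to zero. ∎
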